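# Alternating Optimization Takes Every Affinely Independent Codebook to the Regular Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the Lloyd–Max iteration for unit-energy codebooks on the Gaussian channel, in which each codeword is repeatedly moved to the Gaussian centroid of its nearest-neighbor decision region. In every dimension $n\ge2$ and at every positive noise variance, the iteration converges from any codebook of distinct codewords. The limit is a regular simplex if and only if the initial codewords are affinely independent. For $n+1$ such codewords the convergence is geometric, with asymptotic ratio below $n/(n+1)$. We also determine all fixed points, of any size, whose decision regions are simplicial cones: they are orbits of finite reflection groups and can be read off from Coxeter graphs. The proofs rest on writing the iteration as a matrix product and on an inequality for log-concave functions on a quadrant.

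## I. Introduction

The Weak Simplex Conjecture asserts that the regular simplex is the best codebook of $n+1$ unit vectors in $\mathbb R^n$ for communication in white Gaussian noise. After the partial results of Balakrishnan [1] and of Landau and Slepian [2], it remained open for decades. Mulgund proved it in 2026 through a comparison of Gaussian maxima [3]. The equality cases were treated in [4], and stronger comparisons followed [5], [6].

An earlier approach, due to Pastore [7], treats the codebook and the decision regions as separate variables. For a fixed codebook, the best regions are the Voronoi cones. For a fixed cone, the best codeword is a point that he calls its *Gaussian centroid*. He argues that a simplicial cone is determined by one facet and its centroid, so that adjacent regions of an equilibrium are mirror images. Goldsmith [8] had proposed a similar argument for the mean width. Pastore remarks that the two optimizations could be alternated, as in the Lloyd–Max algorithm, but does not analyze the iteration.

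We ask from which initial codebooks this iteration finds the regular simplex. Optimality of the simplex does not settle the matter. Neither does its uniqueness among full-dimensional equilibria, because there are flat equilibria towards which a simplex might collapse. Lloyd's algorithm converges globally for scalar quantizers under a log-concavity assumption [9], but in higher dimensions it can be trapped [10]. General theorems on saddle avoidance, such as [11], leave an unspecified null set of bad starting points.

We show that the successful starting points are exactly the affinely independent codebooks, and we compute the local rate of convergence. We then ask what the mirror argument yields when there are more than $n+1$ codewords, and obtain a classification of all equilibria with simplicial decision regions. To our knowledge, neither question has been treated before. The Weak Simplex Conjecture is not used, although it follows again from the first result.

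Several ingredients come from earlier work. O-minimal geometry was applied to the convergence of Lloyd's algorithm in [12]. The semidefiniteness condition in Section III-D is the analogue of an optimality condition in [5]. Our quadrant inequality is an infinitesimal relative of the Busemann–Ball convexity theorem [13]. Codes generated by reflection groups were studied in [14], and the graph condition in our classification is Renner's criterion for simple orbit polytopes [15]. Finally, we need Pastore's statement about facets and centroids. Its proof in [7] places a conditional mean inside the difference of two cones, which need not be convex, so we give a different proof.

## II. Proof sketch

Take four codewords in $\mathbb R^3$. The centroid of a cone is a positive combination of its inner facet normals, and for a Voronoi cone these normals are differences of codewords. One step of the iteration therefore multiplies the $4\times3$ codeword matrix by a $4\times4$ matrix $A$. This matrix depends on the current codebook and annihilates the all-ones vector $\mathbf 1$.

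A square on the equator is a flat equilibrium. There $A$ has eigenvalues $0,1,1,2$, and the last one corresponds to raising and lowering the vertices alternately. If a sequence of tetrahedra converged to the square, the products of the late matrices $A$ would be unbounded. But the three coordinate columns of a tetrahedron, together with $\mathbf 1$, span $\mathbb R^4$, and the products are bounded on each of these four vectors. Hence no tetrahedron converges to the square, or to any other equilibrium at which $A$ has an eigenvalue above $1$.

It remains to identify the equilibria without such an eigenvalue. At these, a certain symmetric matrix $S$ is positive semidefinite, so $S_{ii}S_{jj}\ge S_{ij}^2$. We fold the $j$th region onto the $i$th along their common facet and interpolate between the two. Log-concavity gives the reverse inequality, with equality only if the folded regions coincide. Adjacent regions are thus mirror images, and the equalities $S_{ii}S_{jj}=S_{ij}^2$ make all regions adjacent. This forces a regular tetrahedron.

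The same folding applies to any equilibrium whose regions are spherical triangles, however many there are. The reflections in their sides then generate a finite group acting transitively on the codewords.

## III. Formal proof

Fix $n\ge2$ and $0<\sigma<\infty$. Let $\mathbb S$ be the unit sphere of $\mathbb R^n$ and $g_c$ the density of $\mathcal N(c,\sigma^2I)$. By a *cone* we mean a closed convex polyhedral cone $D\ne\mathbb R^n$ with nonempty interior. It is *simplicial* if its facet normals form a basis of $\mathbb R^n$.

**Definition 1** ([7]). The *Gaussian centroid* $\zeta(D)$ is the unit vector $c$ that maximizes $Q_D(c)=\int_Dg_c$.

Uniqueness is checked in Section III-A. A *codebook* $W=(w_1,\dots,w_M)$ consists of $M\ge2$ distinct unit vectors. We identify it with the $M\times n$ matrix having these rows, and write $\Omega\subset\mathbb S^M$ for the set of codebooks. The decision regions and the probability of correct decoding are
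$$D_i=\{x:\langle w_i-w_j,x\rangle\ge0\text{ for all }j\},\qquad Q(W)=\frac1M\sum_iQ_{D_i}(w_i)=\frac1M\int\max_i g_{w_i}.$$
One step of the alternating optimization is
$$T(W)=(\zeta(D_1),\dots,\zeta(D_M)).$$
An *equilibrium* is a fixed point of $T$. A *regular simplex* is a codebook with $\langle w_i,w_j\rangle=-1/(M-1)$ for all $i\neq j$.

**Theorem 1.** *For every codebook $W_0$, the sequence $W_m=T^m(W_0)$ converges to an equilibrium $W_\infty$. The limit is a regular simplex if and only if $W_0$ is affinely independent.*

To state the rate, consider a regular simplex with $M=n+1$. Let $x$ be a random point of the facet $D_1\cap D_2$ with density proportional to $g_{w_1}$, and let $u$ be the unit vector along $w_1+w_2$. Put $\theta=\mathsf E\langle u,x\rangle^2/\mathsf E\|x\|^2$.

**Theorem 2.** *Let $M=n+1$. At a regular simplex, the differential of $T$ fixes the infinitesimal rotations. Its remaining eigenvalues are*
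$$\lambda_1=\frac{n-1}{2n}\,\theta\qquad\text{and, if }n\ge3,\qquad\lambda_2=\frac{n(n-1)}{(n+1)(n-2)}\,(1-\theta).$$
*If $\rho$ is the largest of these, then for every affinely independent $W_0$,*
$$\limsup_{m\to\infty}\|W_m-W_\infty\|^{1/m}\le\rho\le\max\Big\{\frac{n-1}{2n},\ \frac n{n+1}\cdot\frac{2n\sigma^2}{1+2n\sigma^2}\Big\}<\frac n{n+1}.$$

This rate is asymptotic. We do not bound the number of steps spent near flat equilibria.

Next, let $G$ be a finite reflection group on $\mathbb R^n$ with no nonzero fixed vector, and let $C$ be a closed chamber. For a set $J$ of nodes of the Coxeter graph, let $G_J$ be the subgroup generated by the corresponding simple reflections. Call $J$ *admissible* if the following conditions hold:

1. Each connected component of $J$ is a path of type $A$.
2. Exactly one edge, with any label, leaves each component, and it leaves from an end of the path.
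3. No node outside $J$ is joined to two components.

**Theorem 3.** *The equilibria in $\mathbb R^n$, of any size, whose decision regions are all simplicial are exactly the orbits $G\cdot\zeta(G_JC)$ with $G$ as above and $J$ admissible. Their decision regions are the images of $G_JC$ under $G$.*

In particular, the list of possible decoders does not depend on $\sigma$. For $n=3$ the codebooks have the combinatorial types of the tetrahedron, the dodecahedron, the prisms, the five truncated Platonic solids, the truncated cuboctahedron and the truncated icosidodecahedron.

### A. The iteration as a matrix product

Let $D=\{x:\langle\nu_k,x\rangle\ge0\text{ for all }k\}$ be a cone, with pairwise nonparallel $\nu_k$. Given a center $c$, define the *weight* of $\nu_k$ by the $(n-1)$-dimensional integral
$$a_k=\frac1{\|\nu_k\|}\int_{D\cap\nu_k^\perp}g_c.$$
It is positive exactly when $\nu_k$ is the normal of a facet. With $y\sim\mathcal N(c,\sigma^2I)$, the divergence theorem gives
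$$\nabla Q_D(c)=\sum_ka_k\nu_k=\frac{Q_D(c)}{\sigma^2}\big(\mathsf E[y\mid y\in D]-c\big).\tag{1}$$

This gradient never vanishes, since it has positive scalar product with any interior point of $D$. Moreover, $Q_D$ is log-concave, because marginals of log-concave functions are log-concave [16]. Its maximizers over the unit ball therefore form a convex subset of $\mathbb S$, which must be a single point $\zeta=\zeta(D)$. At this point,
$$\nabla Q_D(\zeta)=\mu\zeta\quad\text{for some }\mu>0.\tag{2}$$
By (1), $\zeta$ is a positive multiple of a conditional mean over $D$, so it lies in the interior of $D$.

For $w\in\mathbb S$, log-concavity and (2) give $\log(Q_D(\zeta)/Q_D(w))\ge\mu(1-\langle\zeta,w\rangle)/Q_D(\zeta)$. As $Q_D\le1$, it follows that
$$Q_D(\zeta)-Q_D(w)\ge\tfrac12\,\mu\,Q_D(w)\,\|\zeta-w\|^2.\tag{3}$$

We apply this to $D_i$. The normals $w_i-w_j$ are pairwise nonparallel, because a line meets $\mathbb S$ in at most two points. Let $a_{ij}$ be their weights for the center $\zeta(D_i)$, and let $\mu_i$ be the multiplier in (2). Call $i$ and $j$ *adjacent* if $a_{ij}>0$, that is, if $D_i\cap D_j$ is a facet of both regions. The adjacency graph is connected.

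Define $L_{ij}=-a_{ij}$ for $j\ne i$ and $L_{ii}=\sum_{j\ne i}a_{ij}$. Then (1) and (2) read
$$T(W)=A(W)\,W,\qquad A(W)=\operatorname{diag}(\mu)^{-1}L,\qquad A(W)\mathbf 1=0.\tag{4}$$
The centroids lie in disjoint open cones, so $T$ maps $\Omega$ into itself. It is continuous because the maximizers are unique. The hyperplanes bounding each $D_i$ are distinct, so dominated convergence shows that the weights, and hence $\mu_i$ and $A$, are continuous on $\Omega$.

**Lemma 1.** *If $W$ is affinely independent, so is $T(W)$.*

*Proof.* Affine independence means that $\mathbf 1$ and the columns of $W$ span $\mathbb R^M$. The columns of $AW$ then span the range of $A$.

The normals of each $D_i$ are linearly independent, so all $a_{ij}$ are positive. At an index where a vector $v$ is smallest we have $(Av)_i\le0$, with equality only if $v$ is constant. Hence $A$ has rank $M-1$ and its range does not contain $\mathbf 1$. ∎

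### B. Convergence to an equilibrium

Since the Voronoi regions of $T(W)$ are optimal for $T(W)$,
$$Q(T(W))-Q(W)\ge\frac1M\sum_i\big(Q_{D_i}(\zeta(D_i))-Q_{D_i}(w_i)\big),\tag{5}$$
and every summand is nonnegative. Thus $Q(W_m)$ increases to a limit $Q_\infty$.

We first rule out collisions. Suppose that along a subsequence $W_m$ converges in $\mathbb S^M$, and that the set $I$ of indices whose codewords tend to some point $w$ has at least two elements. A small ball about $w$ is eventually covered by the regions with indices in $I$. Along a further subsequence, one such region $D_i^m$ covers at least a fraction $1/M$ of the ball, and its defining unit normals converge. The limiting normals define a cone $D$ of positive volume, and $Q_{D_i^m}\to Q_D$ uniformly on $\mathbb S$.

For $j\in I\setminus\{i\}$, the distance from $w_i^m$ to its bisector with $w_j^m$ tends to zero. Hence $w$ is not interior to $D$, and $Q_D(\zeta(D))>Q_D(w)$. By (5), the increments of $Q(W_m)$ do not tend to zero, which is a contradiction.

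The sequence therefore stays in a compact set $K\subset\Omega$. Extend $Q$ to a neighborhood of $\Omega$ by normalizing the codewords. This extension is $C^1$, and on $\Omega$ its $i$th partial gradient is $M^{-1}\Pi_{w_i}\nabla Q_{D_i}(w_i)$, where $\Pi_c=I-cc^{\mathsf T}$. The map $c\mapsto\Pi_c\nabla Q_D(c)$ vanishes at $\zeta(D)$ and is Lipschitz on $\mathbb S$, uniformly in $D$. Together with (3) and (5), this gives constants $b_1,b_2>0$ such that $d_m=\|W_{m+1}-W_m\|$ satisfies
$$Q(W_{m+1})-Q(W_m)\ge b_1d_m^2,\qquad\|\nabla Q(W_m)\|\le b_2d_m.\tag{6}$$

In polar coordinates, $Q(W)=\int_{\mathbb S}k(\max_i\langle w_i,v\rangle)\,dv$ for an entire function $k$. The integrand is bounded and globally subanalytic in $(W,v)$. A parametric integral of such a function is a polynomial in globally subanalytic functions and their logarithms [17]. Hence $Q$ is definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$ [18].

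The Kurdyka–Łojasiewicz inequality for definable $C^1$ functions [19], [20] now supplies $\eta>0$ and a concave increasing function $\varphi\ge0$, of class $C^1$ on $(0,\eta)$, with
$$\varphi'(Q_\infty-Q)\,\|\nabla Q\|\ge1\quad\text{on }K\cap\{0<Q_\infty-Q<\eta\}.$$
Put $r_m=Q_\infty-Q(W_m)$. If some $r_m$ vanishes, the sequence is eventually constant by (6). Otherwise, for large $m$,
$$\varphi(r_m)-\varphi(r_{m+1})\ge\varphi'(r_m)(r_m-r_{m+1})\ge(b_1/b_2)\,d_m,$$
so $\sum d_m<\infty$. In both cases $W_m$ converges in $K$. The limit is an equilibrium by continuity of $T$.

### C. Cones with a common facet

We use the following inequality, whose proof is deferred to the Appendix.

**Lemma 2.** *Let $h>0$ be continuous, log-concave and exponentially decaying on $[0,\infty)^2$, and $C^1$ near the two open half-axes. Suppose that*
$$X=-\int_0^\infty\partial_qh(p,0)\,dp,\qquad Y=-\int_0^\infty\partial_ph(0,q)\,dq$$
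*converge absolutely, are nonnegative, and satisfy $XY\ge h(0,0)^2$. Then $XY=h(0,0)^2$, and $h$ is constant on the segment from $(1,0)$ to $(0,\kappa)$ for some $\kappa>0$.*

Let $e$ be a unit vector. Let $D$ and $D'$ be cones defined by the lists of inner normals $(e,\nu_1,\nu_2,\dots)$ and $(e,\nu_1',\nu_2',\dots)$, where
$$\nu_k'=\nu_k+\beta_ke.$$
Assume that each list is pairwise nonparallel and that $D\cap e^\perp=D'\cap e^\perp$ is a facet. For a common center $c$, let $a_0>0$, $a_k$ and $a_k'$ be the weights of $e$, $\nu_k$ and $\nu_k'$. Put
$$X=a_0-\sum_k\beta_ka_k,\qquad Y=a_0+\sum_k\beta_ka_k'.\tag{7}$$

**Lemma 3.** *If $X,Y\ge0$ and $XY\ge a_0^2$, then $XY=a_0^2$ and $D=D'$.*

*Proof.* Define
$$\Sigma(p,q)=\{x:\langle e,x\rangle=p+q,\ \langle\nu_k,x\rangle+\beta_kq\ge0\text{ for all }k\},\qquad h(p,q)=\int_{\Sigma(p,q)}g_c.$$
Then $\Sigma(p,0)$ is the slice of $D$ at height $p$, and $\Sigma(0,q)$ is the slice of $D'$ at height $q$.

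The constraints are jointly linear in $(x,p,q)$, so $h$ is log-concave [16]. It is continuous, has Gaussian decay on the quadrant, and satisfies $h(0,0)=a_0$. It is positive on both half-axes and hence on the quadrant. Near the open half-axes the hyperplanes bounding a slice are distinct, so $h$ is $C^1$ there.

The derivative $\partial_q-\partial_p$ keeps the height fixed and relaxes the $k$th constraint at rate $\beta_k$. Thus
$$(\partial_q-\partial_p)h(p,0)=\sum_k\frac{\beta_k}{\|\Pi_e\nu_k\|}\int_{\Sigma(p,0)\cap\nu_k^\perp}g_c.$$
On $\nu_k^\perp$ the height function has gradient of norm $\|\Pi_e\nu_k\|/\|\nu_k\|$. The integral of the right-hand side over $p>0$ is therefore $\sum_k\beta_ka_k$. Since $-\int_0^\infty\partial_ph(p,0)\,dp=a_0$, the number $X$ in (7) is the one in Lemma 2. The same holds for $Y$, by writing the constraints as $\langle\nu_k',x\rangle-\beta_kp\ge0$. The integrals converge absolutely because the weights are finite and $h$ is unimodal on each axis.

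Lemma 2 gives $XY=a_0^2$. It also shows that $g_c$ has the same integral $H$ over $E=\Sigma(1,0)$, $E'=\Sigma(0,\kappa)$ and $\Sigma(\frac12,\frac\kappa2)$. The last set contains $(E+E')/2$.

We finish with an argument of Maurey [21]. For $x\in E$ and $x'\in E'$,
$$g_c\Big(\frac{x+x'}2\Big)^2=g_c(x)g_c(x')\,e^{\|x-x'\|^2/4\sigma^2}\ge g_c(x)\,e^{\operatorname{dist}(x,E')^2/4\sigma^2}g_c(x').$$
The Prékopa–Leindler inequality yields
$$H^2\ge H\int_Eg_c(x)\,e^{\operatorname{dist}(x,E')^2/4\sigma^2}\,dx,$$
which forces $E\subset E'$. By symmetry $E=E'$, and so $D=D'$. ∎

**Corollary 1** (stated in [7]). *Two simplicial cones with a common facet and the same Gaussian centroid are equal.*

*Proof.* The common centroid $c$ is interior to both cones, so they lie on the same side of the facet. The remaining normals, restricted to the hyperplane of that facet, are its own facet normals. After ordering and scaling them, we are in the setting of Lemma 3. By (1) and (2),
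$$\mu c=a_0e+\sum_ka_k\nu_k=Xe+\sum_ka_k\nu_k',$$
$$\mu'c=a_0e+\sum_ka_k'\nu_k'=Ye+\sum_ka_k'\nu_k.$$
Comparing coefficients of $e$ in the two bases gives $X=a_0\mu/\mu'$ and $Y=a_0\mu'/\mu$. Lemma 3 applies. ∎

### D. Equilibria without an expanding direction

At an equilibrium we have $a_{ij}=a_{ji}$, because $g_{w_i}=g_{w_j}$ on the bisector. So $L$ is a symmetric graph Laplacian, and $A$ is self-adjoint and positive semidefinite for the scalar product $\sum_i\mu_iv_iv_i'$. The eigenvalues of $A$ are all at most $1$ exactly when
$$S=\operatorname{diag}(\mu)-L$$
is positive semidefinite. Note that $S_{ij}=a_{ij}$ for $i\ne j$, and that $SW=0$ by (4).

**Lemma 4.** *An equilibrium at which $S$ is positive semidefinite is a regular simplex.*

*Proof.* Let $i,j$ be adjacent. Write $w_i-w_j=2\delta e$ with $\delta>0$ and $\|e\|=1$, so that $\langle w_i,e\rangle=\delta=-\langle w_j,e\rangle$. Let $R$ be the reflection in $e^\perp$.

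We apply Lemma 3 to $D=D_i$ and $D'=RD_j$, with center $w_i$. For $k\ne i,j$ the normals are
$$\nu_k=w_i-w_k,\qquad\nu_k'=R(w_j-w_k)=\nu_k+2\langle w_k,e\rangle e.$$
The weights are $a_0=2\delta a_{ij}$, $a_k=a_{ik}$ and $a_k'=a_{jk}$. Using $SW=0$ in (7), we find
$$X=-2\sum_{k\ne i}a_{ik}\langle w_k,e\rangle=2\delta S_{ii},\qquad Y=2\sum_{k\ne j}a_{jk}\langle w_k,e\rangle=2\delta S_{jj}.$$
Semidefiniteness gives $X,Y\ge0$ and $XY\ge a_0^2$. Hence $S_{ii}S_{jj}=S_{ij}^2$ and $RD_i=D_j$.

Write $S$ as a Gram matrix. By equality in the Cauchy–Schwarz inequality, the vectors belonging to adjacent indices are nonzero positive multiples of each other. By connectedness this holds for all pairs. Every entry of $S$ is therefore positive, so all pairs are adjacent.

Consequently the codewords other than $w_i$ are exactly the mirror images of $w_i$ in the facets of $D_i$, and likewise for $j$. Since $R$ maps $(D_i,w_i)$ to $(D_j,w_j)$, it permutes the codebook.

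Suppose that $R$ exchanges two further codewords $w_k,w_l$, with $\langle w_k,e\rangle>0$. Then $\langle e,x\rangle\ge0$ on $D_i$ and $\langle e,x\rangle\le0$ on $D_l$. So $D_i\cap D_l$ lies in the two distinct hyperplanes $e^\perp$ and $(w_i-w_l)^\perp$, contrary to adjacency. Thus every other codeword is equidistant from $w_i$ and $w_j$.

Since this holds for all pairs, the scalar products of distinct codewords have a common value. The relation $SW=0$ makes the codewords linearly dependent, so this value is $-1/(M-1)$. ∎

### E. Identifying the limit

Suppose that $W_0$ is affinely dependent. Its codeword differences span a space of dimension at most $M-2$. By (4), this space contains all later codewords, so the limit is not a regular simplex.

Now let $W_0$ be affinely independent, and put $A_m=A(W_m)\to A_\infty=A(W_\infty)$. Fix $m_0$ and consider the products $P_m=A_{m-1}\cdots A_{m_0}$ for $m>m_0$. They satisfy
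$$P_m\mathbf 1=0,\qquad P_mW_{m_0}=W_m.$$
By Lemma 1, $\mathbf 1$ and the columns of $W_{m_0}$ span $\mathbb R^M$. Hence the sequence $(P_m)$ is bounded, for every choice of $m_0$.

Suppose that $A_\infty$ has eigenvalues above $1$, and let $\lambda$ be the smallest of them. Use the scalar product for which $A_\infty$ is self-adjoint, and split vectors as $v=v^++v^-$ according to the eigenvalues in $(1,\infty)$ and in $[0,1]$. Choose $\varepsilon>0$ with $\lambda-2\varepsilon>1+2\varepsilon$, and $m_0$ with $\|A_m-A_\infty\|\le\varepsilon$ for $m\ge m_0$. For such $m$, the condition $\|v^-\|\le\|v^+\|$ implies
$$\|(A_mv)^+\|\ge(\lambda-2\varepsilon)\|v^+\|,\qquad\|(A_mv)^-\|\le(1+2\varepsilon)\|v^+\|.$$
The condition is therefore preserved at each step, and $P_mv$ grows geometrically for any nonzero $v=v^+$. This contradicts boundedness.

So $S$ is positive semidefinite at $W_\infty$, and Lemma 4 completes the proof of Theorem 1. ∎

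### F. The rate of convergence

Let $M=n+1$. At a regular simplex,
$$\sum_jw_j=0,\qquad\sum_jw_jw_j^{\mathsf T}=\frac MnI,\qquad\|w_i\pm w_j\|^2=\frac{2(n\mp1)}n.\tag{8}$$
By (1) and (2), the centroid of $D_i$ solves $\Phi_i(W,c)=0$, where $\Phi_i(W,c)=\int_{D_i}\Pi_cx\,g_c(x)\,dx$. This function is smooth near the regular simplex.

The derivative of $\Phi_i$ in $c$ at $c=w_i$ maps $w_i^\perp$ into itself and commutes with the permutations of the other codewords. It is therefore a scalar $-\kappa$, the same for each $i$. Moving the facets gives the derivative in $W$ along $\xi=(\xi_j)$, where $\xi_j\perp w_j$:
$$\sum_{j\ne i}\frac1{\|w_i-w_j\|}\int_{D_i\cap D_j}\Pi_{w_i}x\,\langle x,\xi_i-\xi_j\rangle\,g_{w_i}(x)\,dx.\tag{9}$$

Let $u$ and $e$ be the unit vectors along $w_i+w_j$ and $w_i-w_j$. Put $\theta'=(1-\theta)/(n-2)$, or $\theta'=0$ if $n=2$, in which case $\theta=1$. By symmetry in the other $n-1$ codewords, the second moment matrix on $D_i\cap D_j$ is a positive multiple of $\theta uu^{\mathsf T}+\theta'(I-uu^{\mathsf T}-ee^{\mathsf T})$.

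Write $Z_{ij}=\langle\xi_i,w_j\rangle$. After all $\Phi_i$ are rescaled by one positive constant, (9) becomes
$$\theta'\Big(M\xi_i-\Pi_{w_i}\sum_j\xi_j\Big)+\sum_{j\neq i}\Big[\frac{n(\theta-\theta')}{2(n-1)}(Z_{ij}-Z_{ji})-\frac{n\theta'}{2M}(Z_{ij}+Z_{ji})\Big]\Pi_{w_i}w_j.\tag{10}$$
The matrix $Z$ has zero diagonal and zero row sums. We evaluate (10) on three subspaces, using (8).

- If $Z$ is antisymmetric, then $\xi$ is an infinitesimal rotation and $\sum_j\xi_j=0$. The value is $\frac M{n-1}\xi_i$.
- If $Z$ is symmetric, then again $\sum_j\xi_j=0$. The value is $n\theta'\xi_i$.
- If $\xi_i=\Pi_{w_i}z$ for a fixed $z\in\mathbb R^n$, then $Z_{ij}=\langle z,w_j+w_i/n\rangle$ for $j\ne i$, and $\sum_j\xi_j=M(1-1/n)z$. The value is $\frac{M\theta}{2n}\xi_i$.

These subspaces are mutually orthogonal. Their dimensions $\binom n2$, $(n+1)(n-2)/2$ and $n$ add up to $n^2-1=\dim\mathbb S^M$.

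Rotating $W$ and $c$ together preserves $\Phi_i=0$, so the first case gives $\kappa=M/(n-1)\ne0$. By the implicit function theorem, $T$ is smooth near the regular simplex, and its differential is (10) divided by $\kappa$. The three eigenvalues are $1$, $\lambda_2$ and $\lambda_1$.

The differential thus contracts the normal space of the compact manifold $\mathcal R$ of regular simplices by the factor $\rho$. As $W\to\mathcal R$, we have
$$\operatorname{dist}(T(W),\mathcal R)\le(\rho+o(1))\operatorname{dist}(W,\mathcal R),\qquad\|T(W)-W\|=O(\operatorname{dist}(W,\mathcal R)).$$
Once $\rho<1$ is known, Theorem 1 and summation of the steps give the stated rate.

Clearly $\lambda_1\le(n-1)/2n$. For $\lambda_2$, note that the random point $x$ defining $\theta$ is a Gaussian vector in the bisecting hyperplane, centered at $\bar w=(w_1+w_2)/2$ and conditioned on a cone containing $\bar w$. The divergence theorem gives $\mathsf E\langle x,x-\bar w\rangle=(n-1)\sigma^2$. Formula (1), applied in that hyperplane, gives $\mathsf E\langle\bar w,x-\bar w\rangle\ge0$. Hence
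$$\mathsf E\|x\|^2\ge(n-1)\sigma^2+\|\bar w\|^2=(n-1)\Big(\sigma^2+\frac1{2n}\Big).$$
In a unit direction orthogonal to $w_1$ and $w_2$, the coordinate of $x$ has mean zero by symmetry. Its variance is at most $\sigma^2$, because conditioning a Gaussian on a convex set does not increase variances [22]. So $\theta'\le\sigma^2/\mathsf E\|x\|^2$. Substituting into $\lambda_2=n(n-1)\theta'/(n+1)$ finishes the proof of Theorem 2. ∎

### G. Equilibria with simplicial decision regions

We use standard facts on reflection groups [23]. Let $\alpha_s$ be the unit simple roots, and let $J$ be a proper subset of the nodes. Take $w\in C$ orthogonal to exactly the $\alpha_j$ with $j\in J$. Its stabilizer is $G_J$, and $\langle w,x\rangle\ge\langle gw,x\rangle$ for all $x\in C$ and $g\in G$. The decision region of $w$ in the codebook $G\cdot w$ therefore contains $D=G_JC$. It equals $D$, because the chambers tile $\mathbb R^n$.

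Inside $D$, walls with type in $J$ separate two of its chambers, while walls of the other types lie on its boundary. The inner unit facet normals of $D$ are thus
$$\bigcup_{s\notin J}G_J\alpha_s.\tag{11}$$
The Appendix shows that this set is a basis exactly when $J$ is admissible.

By uniqueness, $\zeta(D)$ is fixed by $G_J$, and hence lies in $C$. It is interior to $D$, so $\langle\alpha_s,\zeta(D)\rangle>0$ for $s\notin J$. We may therefore take $w=\zeta(D)$ above. This shows that the orbits in Theorem 3 are equilibria with the stated regions.

Conversely, let $W$ be an equilibrium with simplicial regions. For adjacent $i,j$, let $R_{ij}$ be the reflection exchanging $w_i$ and $w_j$. The cones $D_i$ and $R_{ij}D_j$ share a facet and have the same centroid, so they coincide by Corollary 1. The neighbors of any region are thus its mirror images in its facets.

It follows that an orthogonal map which sends one region to a region does the same for its neighbors, and by connectedness for all regions. Each $R_{ij}$ therefore permutes the regions, and with them their centroids. The group $G$ generated by the $R_{ij}$ acts transitively on the codewords. It is finite because the codewords span $\mathbb R^n$. If $v$ is fixed by $G$, then $\langle v,w_i\rangle$ does not depend on $i$, so $\pm v\in D_1$ and $v=0$.

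Choose a chamber $C$ containing $w_1$, and let $G_J$ be the stabilizer of $w_1$. Then $D_1=G_JC$ and $w_1=\zeta(D_1)$. Since $D_1$ is simplicial, $J$ is admissible. This proves Theorem 3. ∎

## IV. Appendix

Two statements remain to be proved: Lemma 2, and the criterion for (11) to be a basis.

*1) Proof of Lemma 2.* Replacing $h(p,q)$ by $h(p,\kappa q)$ multiplies $X$ by $\kappa$ and divides $Y$ by $\kappa$. We may therefore assume that $f(p)=h(p,0)$ and $\tilde f(q)=h(0,q)$ satisfy
$$\int_0^\infty pf(p)\,dp=\int_0^\infty q\tilde f(q)\,dq.$$
Let $q=q(p)$ be the increasing $C^1$ bijection of $(0,\infty)$ determined by
$$pf(p)\,dp=q\tilde f(q)\,dq.\tag{12}$$
Since $f(0)=\tilde f(0)>0$, we have $q/p\to1$ as $p\to0$.

The tangent inequalities for $\log h$ at $(p,0)$ and at $(0,q)$, each evaluated at the other point, are
$$-\partial_qh(p,0)\le\frac{f\log(f/\tilde f)-pf'}q,\qquad-\partial_ph(0,q)\le\frac{\tilde f\log(\tilde f/f)-q\tilde f'}p.\tag{13}$$
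Multiply them by $dp$ and $dq$ respectively, and add. The logarithms cancel, because (12) says that $f\,dp/q=\tilde f\,dq/p$. With $\tau=(p/q)\,dq/dp>0$, the remaining right-hand side is
$$-\frac pq\,df-\frac qp\,d\tilde f=-d\Big(\frac pqf+\frac qp\tilde f\Big)-\Big(\tau+\frac1\tau-2\Big)\frac fq\,dp.$$
The function $\frac pqf+\frac qp\tilde f$ is nonnegative and tends to $2h(0,0)$ as $p\to0$. Integration gives
$$X+Y\le2h(0,0)-\int_0^\infty\Big(\tau+\frac1\tau-2\Big)\frac fq\,dp.$$

By hypothesis, $X+Y\ge2\sqrt{XY}\ge2h(0,0)$, so equality holds throughout. In particular $XY=h(0,0)^2$ and $\tau\equiv1$. The latter gives $q=p$, and then $f=\tilde f$ by (12).

By continuity, equality also holds in (13) for every $p$. On the segment from $(1,0)$ to $(0,1)$, the concave function $\log h$ thus meets its initial tangent line again at the far end. It is affine there, and it is constant because its end values agree. Undoing the scaling proves the lemma. ∎

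*2) The set (11) is a basis if and only if $J$ is admissible.* For $s\notin J$, let $J(s)$ be the union of the components of $J$ joined to $s$, and put $l=|J(s)|$. The orbit $O_s=G_J\alpha_s$ equals $G_{J(s)}\alpha_s$, and orbits of different $s$ are disjoint.

The span of $O_s$ is $G_J$-invariant and contains the roots of the neighbors of $s$ in $J$. It is therefore the $(l+1)$-dimensional space spanned by $\alpha_s$ and the $\alpha_j$ with $j\in J(s)$. Thus (11) is a basis exactly when each component of $J$ lies in precisely one $J(s)$ and $|O_s|=l+1$ for every $s$.

Suppose that $J$ is admissible. Then $G_{J(s)}$ is the symmetric group on $l+1$ letters, and $\alpha_s$ is fixed by a symmetric subgroup on $l$ letters. So $|O_s|\le l+1$, and equality follows from the dimension of the span.

Conversely, suppose that $|O_s|=l+1$ with $l\ge1$. Each simple reflection of $J(s)$ acts on the span of $O_s$ as a reflection that permutes a basis, hence as a transposition. These $l$ transpositions generate a transitive group on $l+1$ points, so they are the edges of a tree. Three edges at one vertex would give a triangle in the Coxeter graph, which is impossible for a finite group. The tree is thus a path $b_0,\dots,b_l$, and $J(s)$ is a single component of type $A_l$.

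The $b_k$ are equidistant unit vectors. Distinct simple roots have nonpositive scalar products, so after reversing the path if necessary, the roots of $J(s)$ are positive multiples of the vectors $b_k-b_{k-1}$. As $\langle b_k,b_k-b_{k-1}\rangle>0$ for $k\ge1$, the simple root $\alpha_s$ must be $b_0$. It is orthogonal to $b_k-b_{k-1}$ for $k\ge2$, so $s$ is joined only to an end node of the component. Since each component belongs to exactly one $J(s)$, the set $J$ is admissible. ∎
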